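\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\syml}{\mathrm{Sym}_L}
\newcommand{\symlt}{\mathrm{Sym}_L^2}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}

\title{Exponential Separations in Symmetric Neural Networks\\ via Roots of Unity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of Zweig and Bruna that, with analytic activations, DeepSets need exponential width to approximate a function that a small Relational Network approximates uniformly. The lower bound follows from one Taylor expansion, once the set elements are placed on orbits of the roots of unity. The upper bound multiplies $2\times2$ unitary matrices. For sets of $N$ elements in dimension $D$, the argument also raises the width lower bound from $N^{-2}\exp(\Omega(\min(D,\sqrt N)))$ to $\frac14\,2^{\min(D,N)/2}$.
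\end{abstract}

\section{Introduction}

A network whose input is a set should not depend on the order in which the elements are listed. DeepSets~\cite{zaheer} achieves this by embedding each element separately and adding the embeddings. A Relational Network~\cite{santoro} adds embeddings of pairs of elements instead. In both cases the rest of the network sees only the sum, whose dimension is called the \emph{symmetric width}.

Zweig and Bruna~\cite{zb} proved that, for analytic activations, access to pairs can save an exponential amount of symmetric width. Their lower bound samples inputs using the eigenvalues of a random unitary matrix, invokes the orthogonality of powersums under the Hall inner product, and constructs a further inner product to repair that orthogonality in high dimensions. Their hard function is a product of truncated Blaschke factors, which calls for its own series of estimates.

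We show that these tools can all be removed. If a set contains the rotations of a vector by all $m$th roots of unity, then summing an analytic embedding over them cancels every nonconstant term of degree below $m$. With two such orbits, the first interaction between them is a bilinear form whose rank is at most the symmetric width. It remains only to find a bounded pairwise function for which this form has large rank, and a classical polynomial supplies one.

\paragraph{Summary of Contributions}
\begin{itemize}
\item We prove the separation of~\cite{zb} using only Taylor series, Bessel's inequality and linear algebra. Sections~\ref{sec:warmup} and~\ref{sec:proof} contain the entire proof.
\item The proof gives a stronger statement. The exponent $\min(D,\sqrt N)$ becomes $\min(D,N)$, the factor $N^{-2}$ disappears, and the activation only has to approximate $\xi\mapsto\xi^2$.
\end{itemize}

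\section{Setup and Main Result}

\subsection{Symmetric Architectures}

An input is a matrix $X\in\C^{D\times N}$ with columns $x_1,\dots,x_N$, and a function of $X$ is \emph{symmetric} if reordering the columns leaves it unchanged. As in~\cite{zb}, an \emph{analytic activation} is a holomorphic map $\C\to\C$, so networks with such activations compute entire functions.

\begin{definition}
The class $\syml$ (DeepSets) and the class $\symlt$ (Relational Networks) consist, respectively, of the functions
\[
f(X)=\rho\Big(\sum_{n=1}^N\psi(x_n)\Big)
\qquad\text{and}\qquad
f(X)=\rho\Big(\sum_{n,n'=1}^N\psi(x_n,x_{n'})\Big),
\]
where $\psi$, with values in $\C^L$, and $\rho:\C^L\to\C$ are neural networks with analytic activations.
\end{definition}

We write $S^1$ for the complex unit circle, $\|\cdot\|_\infty$ for the supremum over $(S^1)^{D\times N}$, and $x\circ x'$ for the entrywise product. For a multi-index $\alpha$, we set $x^\alpha=\prod_d x_d^{\alpha_d}$ and $|\alpha|=\sum_d\alpha_d$.

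\subsection{Main Result}

The upper bound uses the first of the two conditions in~\cite[Assumption 2.3]{zb}. Every fixed analytic activation that is not affine satisfies it (Appendix~\ref{app:act}).

\begin{assumption}\label{ass:act}
The activation $\sigma$ is analytic, and for each $\delta\in(0,1)$ some two-layer $\sigma$-network $f_1$, of width $O(D^2+D\log\frac D\delta)$ and with weights of size $O(D\log D)$, satisfies $|f_1(\xi)-\xi^2|\le\delta$ for all $|\xi|\le3$.
\end{assumption}

\begin{theorem}[Exponential width-separation]\label{thm:main}
Let $N\ge4$, $D\ge2$ and $m=\min(\lfloor D/2\rfloor,\lfloor N/2\rfloor-1)$. There are an explicit distribution $\mu$ on $(S^1)^{D\times N}$ and an explicit symmetric polynomial $g$, with $\|g\|_{L_2(\mu)}=1$ and $\|g\|_\infty\le N^2$, such that:
\begin{itemize}
\item Every $f\in\syml$ satisfies
\begin{equation}\label{eq:lower}
\|f-g\|_{L_2(\mu)}^2\ \ge\ \frac23\Big(1-\frac{L}{2^m}\Big).
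\end{equation}
In particular, the left side is at least $\frac1{12}$ whenever $L\le\frac14\,2^{\min(D,N)/2}$.
\item If $\sigma$ satisfies Assumption~\ref{ass:act} and $0<\epsilon\le1$, then $\|f-g\|_\infty\le\epsilon$ for some $f\in\symlt$ with $L=1$ and activation $\sigma$, of width $\mathrm{poly}(D,\log\frac N\epsilon)$, depth $O(\log D)$ and weights of size $O(D\log D)$.
\end{itemize}
\end{theorem}

\begin{remark}
This contains the main result of~\cite{zb} (Theorem 2.4 there), which gives error $\frac1{12}$ for $L\le N^{-2}\exp(c\min(D,\sqrt N))$ with a small constant $c>0$. The exact version proved there takes $N\ge16$ even, and its threshold is $\frac16N^{-2}(16/15)^{2\min(D,\lfloor\sqrt N/2\rfloor)}$. This is always below ours, since $(16/15)^2<\sqrt2$.
\end{remark}

\begin{remark}
In both papers the distribution is part of the construction; no such bound holds for a point mass, for example. Our $\mu$ is simpler than the distribution of~\cite{zb}. Appendix~\ref{app:cue} shows that the separation, with exponent $\Omega(\min(D,N))$, holds for theirs as well.
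\end{remark}

\section{Related Work}

\subsection{Symmetric Network Expressivity}

The closest work is~\cite{zb}, whose proof is the only earlier one we know. We keep its plan of isolating the quadratic part of $\rho$ and comparing a matrix of rank $L$ with a diagonal matrix. Also taken from there are inputs built from scalar multiples of two random vectors, targets of the form $\sum_{n,n'}h(x_n\circ x_{n'})$, and multiplication along a binary tree. The simplification comes from three changes: the scalars are roots of unity, we examine only the coefficients that mix the two vectors, and $h$ is homogeneous.

The picture differs when $\rho$ and $\psi$ are merely continuous. For real scalar elements, width $N$ is necessary and sufficient for universality~\cite{wagstaff}. In higher dimensions polynomial width suffices~\cite{wang}, and width $D(N-1)$ is necessary~\cite{syed}.

\subsection{Flat Polynomials and Rank Methods}

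The polynomial $h$ in Section~\ref{sec:construct} is classical. It is a homogeneous, multivariate form of the Rudin--Shapiro polynomials~\cite{shapiro,rudin}, and an instance of the chained-matrix construction of Bohnenblust and Hille~\cite{bh}. Maurizi and Queff\'elec~\cite[Section 3]{mq} treat the two together. Bounding a width by the rank of a coefficient matrix is likewise a standard method in algebraic complexity~\cite{nisan}. We prove the few facts that we need about both.

\section{Warmup: Sets of Two Elements}\label{sec:warmup}

We start with two lemmas about entire functions $F(q,r)$ of two vectors $q,r\in\C^D$. They give a linear separation for $N=2$, and will be reused unchanged for the main result. Fix a degree $m\ge1$, and let $M(F)$ be the square matrix of Taylor coefficients
\[
M(F)_{\alpha\beta}=\text{coefficient of }q^\alpha r^\beta\text{ in }F,\qquad|\alpha|=|\beta|=m.
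\]
In expectations, $q$ and $r$ are independent and uniform on $(S^1)^D$. Distinct monomials in $(q,r)$ are then orthonormal.

\subsection{Projection Lemma}

\begin{lemma}\label{lem:proj}
Let $F,G$ be entire. Suppose that $\rank M(F)\le L$, and that $M(G)$ is diagonal with $T$ nonzero entries, each of modulus $\gamma$. Then $\E_{q,r}|F-G|^2\ge\gamma^2(T-L)$.
\end{lemma}

\begin{proof}
Taylor series of entire functions converge uniformly on the torus, so Bessel's inequality bounds $\E_{q,r}|F-G|^2$ below by the squared Frobenius norm of $M(F)-M(G)$. The kernel of $M(F)$ meets the span of the $T$ coordinates supporting $M(G)$ in dimension at least $T-L$. Each unit vector $v$ in this intersection has $\|(M(F)-M(G))v\|^2=\gamma^2$. Sum over an orthonormal basis of the intersection.
\end{proof}

\subsection{Rank Lemma}

\begin{lemma}\label{lem:rank}
Let $u:\C^D\to\C^L$ and $\rho:\C^L\to\C$ be entire, and let $b\in\C^L$. If $u$ has no Taylor terms of degree below $m$, then $F(q,r)=\rho(b+u(q)+u(r))$ has $\rank M(F)\le L$.
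\end{lemma}

\begin{proof}
Expand $\rho(b+v)$ in powers of $v=u(q)+u(r)$. The terms of order $0$ and $1$ contain no monomial involving both $q$ and $r$. The terms of order at least $3$ contain only monomials of degree at least $3m>2m$. The term of order $2$ is $\frac12v^THv$, where $H$ is the $L\times L$ Hessian of $\rho$ at $b$, and its part involving both $q$ and $r$ is $u(q)^THu(r)$. Writing $u(q)=\sum_\alpha c_\alpha q^\alpha$, we get $M(F)_{\alpha\beta}=c_\alpha^THc_\beta$, so $M(F)$ factors through $H$.
\end{proof}

\subsection{Separation for Two Elements}

Take $N=2$, $X=(q,r)$ and $m=1$. Lemma~\ref{lem:rank} applies to every $f\in\syml$, with $u=\psi-\psi(0)$ and $b=2\psi(0)$. The unit-norm function $g=q^Tr/\sqrt D$ has $M(g)=I/\sqrt D$, so Lemma~\ref{lem:proj} gives $\E_{q,r}|f-g|^2\ge1-L/D$.

\section{Proof of Main Result}\label{sec:proof}

The warmup is limited by the number of monomials of degree one. In degree $m$ there are exponentially many, and we reach them by replacing each of $q$ and $r$ with $m$ rotated copies. From now on $m$ is as in Theorem~\ref{thm:main}.

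\subsection{The Distribution and the Hard Function}\label{sec:construct}

Put $R=N-2m\ge2$, $\omega=e^{2\pi i/m}$ and $\zeta=e^{2\pi i/(mR)}$. Let $\mu$ be the law of
\begin{equation}\label{eq:X}
X(q,r,s)=\big(\omega q,\dots,\omega^mq,\ \ \omega r,\dots,\omega^mr,\ \ \zeta s,\dots,\zeta^Rs\big),
\end{equation}
where $q,r,s$ are independent and uniform on $(S^1)^D$. Each column is then uniform on $(S^1)^D$. The last block only fills the set up to size $N$. Because $\sum_{j=1}^R\zeta^{jm}=0$, it is invisible to powersums of degree $m$:
\begin{equation}\label{eq:power}
\sum_{n=1}^Nx_n^\alpha=m\,(q^\alpha+r^\alpha)\qquad\text{for }|\alpha|=m.
\end{equation}

For $z\in\C^D$ and $1\le j\le m$, define
\[
U_j(z)=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}\begin{pmatrix}z_{2j-1}&0\\0&z_{2j}\end{pmatrix},
\qquad
h(z)=\begin{pmatrix}1&0\end{pmatrix}U_1(z)\cdots U_m(z)\begin{pmatrix}1\\1\end{pmatrix}.
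\]
Expanding the product gives exactly one term for each way of choosing a variable from every pair $\{z_{2j-1},z_{2j}\}$. So $h=\sum_\alpha h_\alpha z^\alpha$ has $2^m$ monomials, each of degree $m$ and with coefficient $\pm2^{-m/2}$. On $(S^1)^D$ every $U_j$ is unitary, so $|h|\le\sqrt2$ there. The hard function is
\begin{equation}\label{eq:g}
g(X)=\frac1{\sqrt6\,m^2}\sum_{n,n'=1}^Nh(x_n\circ x_{n'})
=\frac1{\sqrt6\,m^2}\sum_\alpha h_\alpha\Big(\sum_{n=1}^Nx_n^\alpha\Big)^2.
\end{equation}
It is symmetric, and $\|g\|_\infty\le N^2$. By~\eqref{eq:power}, its value at $X(q,r,s)$ is
\begin{equation}\label{eq:G}
G(q,r)=\frac1{\sqrt6}\sum_\alpha h_\alpha\big(q^{2\alpha}+2q^\alpha r^\alpha+r^{2\alpha}\big).
\end{equation}
These monomials are distinct, so $\|g\|_{L_2(\mu)}^2=(1+4+1)/6=1$.

\subsection{Proof of Main Result (lower bound)}

Let $f\in\syml$ and fix $s$. On the input~\eqref{eq:X}, the network equals $F(q,r)=\rho(b+u(q)+u(r))$, where
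\[
u(q)=\sum_{j=1}^m\big(\psi(\omega^jq)-\psi(0)\big),\qquad b=2m\,\psi(0)+\sum_{j=1}^R\psi(\zeta^js).
\]
Since $\sum_{j=1}^m\omega^{jk}=0$ for $0<k<m$, the map $u$ has no terms of degree below $m$. By Lemma~\ref{lem:rank}, $\rank M(F)\le L$. By~\eqref{eq:G}, $M(G)$ is diagonal with $2^m$ nonzero entries of squared modulus $\frac23\,2^{-m}$. Lemma~\ref{lem:proj} therefore gives
\[
\E_{q,r}|F-G|^2\ge\tfrac23\,2^{-m}(2^m-L),
\]
and averaging over $s$ proves~\eqref{eq:lower}. Finally, $2m\ge\min(D,N)-3$, so $L\le\frac14\,2^{\min(D,N)/2}$ implies $L/2^m\le2^{-1/2}<\frac78$. The bound is then at least $\frac1{12}$. \qed

\subsection{Proof of Main Result (upper bound)}\label{sec:upper}

Take $f_1$ from Assumption~\ref{ass:act} with $\delta=\epsilon/(5N^2)$, and define the approximate product
\[
a\star a'=\tfrac14\big(f_1(a+a')-f_1(a-a')\big).
\]
Then $|a\star a'-aa'|\le\delta/2$ for $|a|,|a'|\le\frac32$. For $2\times2$ matrices, let $A\star B$ be the matrix product computed with $\star$ in place of scalar multiplication. In operator norm, $\|A\star B-AB\|\le2\delta$ whenever $\|A\|,\|B\|\le\frac32$, because each entry is off by at most $\delta$.

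\paragraph{The network.} Given $x,x'\in(S^1)^D$, form the matrices $U_1(z),\dots,U_m(z)$ with $z_d=x_d\star x_d'$. Append identity matrices until there are $2^K$ matrices, where $K=\lceil\log_2m\rceil$. Multiply them in order along a balanced binary tree using $\star$, and let $\psi(x,x')$ be the sum of the first row of the result. Let $\rho(\xi)=\xi/(\sqrt6\,m^2)$. With exact products, $\psi(x,x')$ would equal $h(x\circ x')$ and every node of the tree would hold a unitary matrix.

\paragraph{The error.} We claim that each node at height $k$ is within $e_k=2\cdot4^k\delta$ of its exact value. Note that $2\delta\le e_k\le8m^2\delta\le\frac12$ for $0\le k\le K$. At the leaves the error is at most $\delta/2$. If $A',B'$ are within $e_k$ of unitary matrices $A,B$, then their norms are at most $\frac32$, and
\[
\|A'\star B'-AB\|\le2\delta+\|A'\|\,\|B'-B\|+\|A'-A\|\le e_k+\tfrac32e_k+e_k\le e_{k+1}.
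\]
This proves the claim. Hence $|\psi(x,x')-h(x\circ x')|\le8\sqrt2\,m^2\delta$, and summing over the $N^2$ pairs gives
\[
\|f-g\|_\infty\le\frac{N^2\cdot8\sqrt2\,m^2\delta}{\sqrt6\,m^2}\le5N^2\delta=\epsilon.
\]

\paragraph{The size.} There are $K+1=O(\log D)$ hidden layers, each made of $O(D)$ copies of $f_1$. We must check that composing the affine maps between consecutive layers keeps the weights small. Split each hidden neuron of $f_1$ into $O(D\log D)$ equal copies, so that all output weights have modulus at most $1$, and note that the output bias of $f_1$ cancels in $\star$. The composed weights and biases are then $O(D\log D)$, and the width is $\mathrm{poly}(D,\log\frac N\epsilon)$. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Discussion}

The proof shows why depth cannot help DeepSets here. On the inputs~\eqref{eq:X}, the lowest-order interaction between $q$ and $r$ depends on $\rho$ only through one $L\times L$ Hessian, however $\rho$ is computed. It also accounts for the better exponent. A set of size $N$ gives access to degrees of order $N$. With $m$ truncated Blaschke factors, the polynomial of~\cite{zb} has degree $m^2$, whereas $h$ fits $2^m$ monomials of equal weight into degree $m$.

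\subsection{Limitations}

We rely on complex analyticity to identify Taylor coefficients at the origin with Fourier coefficients on the torus. By~\cite{wang}, an exponential bound is impossible when $\rho$ may be any continuous function. Our distribution, like that of~\cite{zb}, has strongly dependent columns, and we prove no exponential bound for independent ones. Finally, our hard function replaces the Blaschke-product example of~\cite{zb}, which we do not reanalyze.

\appendix

\section{The Distribution of Zweig and Bruna}\label{app:cue}

This appendix is not used in the proof of Theorem~\ref{thm:main}. Let $N$ be even, and let $y_1,\dots,y_{N/2}$ be the eigenvalues of a Haar-random unitary matrix of size $N/2$, independent of $q$ and $r$. The distribution used in~\cite{zb} is the law $\nu$ of
\[
X=(y_1q,\dots,y_{N/2}\,q,\ \ y_1r,\dots,y_{N/2}\,r).
\]
Write $P_k=\sum_jy_j^k$. We quote the moment formula of Diaconis and Shahshahani~\cite{ds}, in the form given in~\cite[Theorem 2.1]{de}. If $a=(a_k)_{k\ge1}$ and $a'=(a'_k)_{k\ge1}$ are sequences of nonnegative integers with $\sum_kka_k\le N/2$ and $\sum_kka'_k\le N/2$, then
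\begin{equation}\label{eq:ds}
\E_y\prod_kP_k^{a_k}\,\overline{P_k}^{\,a'_k}=\mathbf 1_{a=a'}\prod_kk^{a_k}a_k!\,.
\end{equation}

\begin{theorem}
Let $N\ge4$ be even, $D\ge2$ and $m=\min(\lfloor D/2\rfloor,\lfloor N/4\rfloor)$. Define $g$ by~\eqref{eq:g} with this $m$, and put $\tilde g=mg/\sqrt2$. Then $\|\tilde g\|_{L_2(\nu)}=1$, and both~\eqref{eq:lower} and the upper bound of Theorem~\ref{thm:main} hold with $(\nu,\tilde g)$ in place of $(\mu,g)$.
\end{theorem}

\begin{proof}
Now $\sum_nx_n^\alpha=P_{|\alpha|}(q^\alpha+r^\alpha)$. Hence $\tilde g(X)=w(y)G(q,r)$, with $G$ as in~\eqref{eq:G} and $w=P_m^2/(\sqrt2\,m)$. Since $2m\le N/2$, formula~\eqref{eq:ds} gives $\E|w|^2=1$, so $\tilde g$ has unit norm.

For $f\in\syml$, define the entire function $F(q,r)=\E_y[f(X)\overline w]$. By Cauchy--Schwarz, $|F-G|^2\le\E_y|f-\tilde g|^2$. So by Lemma~\ref{lem:proj}, it suffices to show that $\rank M(F)\le L$. Write $\psi(x)=\sum_\alpha c_\alpha x^\alpha$, so that
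\[
f(X)=\rho\Big(Nc_0+\sum_{\alpha\ne0}c_\alpha P_{|\alpha|}(q^\alpha+r^\alpha)\Big).
\]
Expand $\rho$ at $Nc_0$, with Hessian $H$, and let $|\alpha|=|\beta|=m$. The term of order $t$ contributes to the coefficient of $q^\alpha r^\beta$ a linear combination of products $P_{k_1}\cdots P_{k_t}$, with all $k_i\ge1$ and $\sum_ik_i=2m$. By~\eqref{eq:ds}, these are orthogonal to $w$ unless $t=2$. The term of order $2$ contributes $P_m^2\,c_\alpha^THc_\beta$. Thus $M(F)_{\alpha\beta}=\sqrt2\,m\,c_\alpha^THc_\beta$, a matrix of rank at most $L$.

For the upper bound, Section~\ref{sec:upper} needs only $2m\le\min(D,N)$. Apply it with accuracy $\epsilon/m$, and multiply $\rho$ by $m/\sqrt2$.
\end{proof}

\section{Activation Assumption for Non-affine $\sigma$}\label{app:act}

The construction given for $\exp$ in~\cite{zb} extends as follows.

\begin{lemma}
Every fixed entire function $\sigma$ that is not affine satisfies Assumption~\ref{ass:act}, with width $O(\log\frac2\delta)$ and weights $O(1)$. The constants depend only on $\sigma$.
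\end{lemma}

\begin{proof}
Choose $b\in\C$ with $\sigma''(b)\ne0$, and write $\sigma(b+\xi)=\sum_ka_k\xi^k$. Then $a_2\ne0$, and Cauchy's estimate gives $|a_k/a_2|\le C\,6^{-k}$ for some constant $C$. For $J\ge3$ and $\eta=e^{2\pi i/J}$, set
\[
f_1(\xi)=\frac1{a_2J}\sum_{j=1}^J\eta^{-2j}\sigma(b+\eta^j\xi)=\xi^2+\sum_{l\ge1}\frac{a_{2+lJ}}{a_2}\,\xi^{2+lJ}.
\]
For $|\xi|\le3$ the last sum has modulus at most $C\,2^{-J}$, so $J=O(\log\frac2\delta)$ suffices.
\end{proof}

\end{document}
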